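# Efficient Measure Learning: a Dichotomy for Classes Closed under Conjunction and Projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the exact identification of a set of words of length $n$, over a fixed alphabet of $q$ letters, from uniformly random positive examples. We prove a dichotomy for all classes that contain equality and are closed under conjunction and existential quantification. Either a deterministic polynomial-time learner, whose guesses are polynomial-time membership tests, identifies every member from $O(n)$ examples, or every learner needs $2^{\Omega(n)}$ examples on some members. The first case holds exactly when the class satisfies a weak form of Lagrange's theorem: a member properly contained in another omits at least a fraction $1/q$ of it. No complexity assumption is used. Which case holds is undecidable, given an alphabet and finitely many generators of the class. For arbitrary uniform classes of such languages we characterize when polynomially many examples suffice. This condition always yields a randomized polynomial-time learner if and only if $\mathcal{NP}=\mathcal{RP}$, even when the learner may use any uniform class of hypotheses.

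**Key Words:** Learning Theory, Positive Examples, Constraint Languages

**Category:** I.2.6

## 1 Introduction

This paper deals with two questions. Which classes of languages can be identified exactly from few random positive examples? When few examples are enough, can the learner also be fast?

Both come from [Fontani 01]. There a learner is called *very efficient* if it runs in polynomial time (p-time) and converges after a number of examples polynomial in the length of the least index of the unknown language. Fontani gives a necessary separation condition for very efficient identification on informant. She shows that it is always sufficient if and only if $\mathcal P=\mathcal{NP}$, or $\mathcal{NP}=\mathcal{RP}$ if the learner has a coin. For *measure identification*, that is, identification from random positive examples, she obtains sufficient conditions and separations, but no characterization.

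We take the first distribution considered in that paper, the uniform one on a finite language, and we consider languages whose words all have the same length. Our main subject is the *closed* classes: those that contain equality and are closed under conjunction and existential quantification. Examples are the linear codes, the cosets of subgroups in powers of a finite group, the solution sets of 2-CNF or Horn formulas, and the answer sets of conjunctive queries on a fixed database. For every closed class exactly one of the following holds.

(1) A deterministic p-time learner identifies each language of length $n$ from $O(n)$ examples.

(2) Every learner, computable or not, needs $2^{\Omega(n)}$ examples on some languages of length $n$.

So, for closed classes, a subexponential bound on the number of examples already produces a fast algorithm with a linear bound. The algorithm depends on the class. Its final guess is a p-time membership test for the language, which need not be a defining formula.

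Closed classes have been classified for other learning problems. Those with a Mal'tsev polymorphism, and more generally those with few subpowers, are learnable from improper equivalence queries [Bulatov, Chen and Dalmau 07], [Idziak et al. 10]. The remaining finitely generated ones are hard to predict under a cryptographic assumption [Chen and Valeriote 19]. On random examples the positive results give only approximate hypotheses, since a missing part of the language may be too rare to be seen. Exact recovery from uniformly random solutions has been studied for particular families, such as graph colourings [Blanca et al. 20], and approximate recovery in [De, Diakonikolas and Servedio 15]. We know of no earlier classification of all closed classes for exact recovery.

Our hypotheses are a version of the compact representations of [Bulatov and Dalmau 06] and [Bulatov, Chen and Dalmau 07], called frames in [Dyer and Richerby 13]. Taking powers and inner products of solution counts is familiar from counting complexity [Dyer and Greenhill 00], [Bulatov and Dalmau 07], as is passing to the points where a count is largest [Bulatov and Hedayaty 12]. The new step is a maximum principle which follows from the mere existence of a learner using few examples. It gives both a Mal'tsev polymorphism and a symmetry between letters, and the symmetry forces every incomplete frame to miss a constant fraction of the language.

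In Section 4 we prove the dichotomy.

In Section 5 we show that its criterion is undecidable. By contrast, the criterion for counting solutions in p-time is decidable [Dyer and Richerby 13].

In Section 6 we drop closure. We characterize the uniform classes for which polynomially many examples suffice, and prove that all of them have randomized p-time learners if and only if $\mathcal{NP}=\mathcal{RP}$. Unlike the hardness proof in [Fontani 01], ours does not require the learner to use the given indexes.

## 2 Preliminaries

$A$ is a finite alphabet with $q\ge2$ letters. We write $\#S$ for the cardinality of a set $S$, $|i|$ for the binary length of a number $i$, and $x_j$ for the $j$-th letter of a word $x$.

### 2.1 Closed classes

A *language of length* $n\ge1$ is a subset of $A^n$, which we also regard as an $n$-ary relation. All languages below are of this kind. If $\mathcal C$ is a class of languages, $\mathcal C_n$ is the set of its members of length $n$.

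A *formula* over a set $\Gamma$ of languages is built from the relations in $\Gamma$ and equality by conjunction and existential quantification. It comes with a list of free variables, some of which may be unused. We write $\langle\Gamma\rangle$ for the class of languages defined by such formulas.

**Definition 1** A class $\mathcal C$ is *closed* if $\mathcal C=\langle\mathcal C\rangle$. It need not be finitely generated.

### 2.2 Polymorphisms

An operation $f:A^k\to A$ acts on $k$ words of equal length letter by letter. It is a *polymorphism* of $\mathcal C$ if every member of $\mathcal C$ is closed under it. A ternary operation $\mu$ is *Mal'tsev* if $\mu(a,b,b)=\mu(b,b,a)=a$ for all $a,b$.

**Fact 1** ([Geiger 68], [Bodnarchuk et al. 69]) *Let $\mathcal C$ be closed and let $X=\{x^1,\dots,x^k\}\subseteq A^n$ be nonempty. The least member of $\mathcal C_n$ containing $X$ is*
$$\overline X=\{f(x^1,\dots,x^k): f\text{ is a $k$-ary polymorphism of }\mathcal C\}.$$

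## 3 Measure identification: basic concepts

**Definition 2** An *indexed class* is a sequence of languages $L_i\subseteq A^{n(i)}$, $i\in\omega$. It is *uniform* if $n(i)$, written in unary, and the predicate $x\in L_i$ are p-time computable. We put $m(i)=\min\{j:L_j=L_i\}$.

A *random text* for a nonempty language $S$ is an infinite sequence of independent, uniformly distributed elements of $S$. A *learner* maps a finite sequence of words and an error bound $\varepsilon$ to a guess. Here $1/\varepsilon$ is an integer, given in unary. The guesses of a *p-time learner* are indexes in a fixed uniform class, its *class of hypotheses*. An *unrestricted learner* is any randomized function, and it may name languages in any way.

**Definition 3** A learner *identifies $S$ within $t$ examples with error $\varepsilon$* if, with probability at least $1-\varepsilon$, it makes one and the same guess on all initial segments of length at least $t$ of a random text for $S$, and this guess names $S$.

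**Definition 4** An indexed class is *identifiable from few examples* if there are an unrestricted learner and a polynomial $p$ such that, for every $\varepsilon$, the learner identifies every nonempty $L_i$ within $p(|m(i)|,1/\varepsilon)$ examples with error $\varepsilon$. It is *very efficiently measure identifiable* if a p-time learner does so.

This is the notion of [Fontani 01] for uniform distributions, except that the class of hypotheses may differ from the class to be learned. P-time learners are deterministic unless we say otherwise.

## 4 Identification of closed classes

**Definition 5** A closed class $\mathcal C$ is a *Lagrange class* if, for all $n$ and all $R\subsetneq S$ in $\mathcal C_n$,
$$\#R\le\Big(1-\frac1q\Big)\#S.$$

**Examples 1** (1) Suppose that $\mathcal C$ has a group or quasigroup operation as a polymorphism. If $R\subsetneq S$ are in $\mathcal C_n$ and $x\in S\setminus R$, then $Rx$ is a subset of $S\setminus R$ of size $\#R$. So $\mathcal C$ is a Lagrange class.

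(2) Let $\Gamma$ consist of all subsets of $A$. The members of $\langle\Gamma\rangle$ are defined by conditions $x_j\in B$ and $x_j=x_k$. If such a condition fails somewhere on a member, it fails on at least a fraction $1/q$ of it. So $\langle\Gamma\rangle$ is a Lagrange class. The pair $A\setminus\{a\}\subsetneq A$ attains the bound.

(3) Let $\theta$ be the equivalence relation on $\{0,1,2\}$ with classes $\{0,1\}$ and $\{2\}$. Let $S$ be defined by $\bigwedge_{j\le r}\theta(x,y_j)\wedge\theta(x',y'_j)$. Adding the condition $\theta(x,x')$ removes a positive fraction of $S$, smaller than $2^{-r}$. So $\langle\{\theta\}\rangle$ is not a Lagrange class, although it has a Mal'tsev polymorphism.

**Definition 6** A *counting function* of $\mathcal C$ is a function $e:A^k\to\omega$ of the form
$$e(u)=\#\{y\in A^l:uy\in S\},$$
where $k\ge1$, $l\ge0$ and $S\in\mathcal C_{k+l}$. The class satisfies the *maximum principle* if, for every nonzero counting function $e$ and every $T\in\mathcal C_k$, whenever $T$ contains all the maximum points of $e$, it contains the whole support of $e$.

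If $\mathcal C$ is closed, a product of counting functions, in variables that may overlap, is a counting function: take the conjunction, with disjoint lists of counted variables. Summing a counting function over some of its variables also gives a counting function.

### 4.1 Main results for closed classes

**Theorem 1** *Let $\mathcal C$ be a closed class over $q$ letters. Then $\mathcal C$ is a Lagrange class if and only if it satisfies the maximum principle. Moreover:*

*(i) If $\mathcal C$ is a Lagrange class, there is a p-time learner which, for all $n$ and $\varepsilon$, identifies every nonempty $S\in\mathcal C_n$ with error $\varepsilon$ within*
$$\lceil 3q^2n+2q\ln(1/\varepsilon)\rceil$$
*examples. It guesses only subsets of $S$ and changes its guess at most $(2q-1)n$ times.*

*(ii) Otherwise there is $c>0$ such that, for all large $n$, there are two nonempty members of $\mathcal C_n$ which no unrestricted learner can both identify within $2^{cn}$ examples with error $1/3$.*

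The proof rests on Facts 2–6. We first treat the case in which the maximum principle fails.

**Fact 2** *If $\mathcal C$ does not satisfy the maximum principle, then for all large $n$ there are nonempty $R_n\subsetneq S_n$ in $\mathcal C_n$ with*
$$\#(S_n\setminus R_n)\le 2^{-\Omega(n)}\,\#S_n.$$
*They are defined by conjunctions of $O(n)$ instances of two fixed members of $\mathcal C$.*

**Proof** Let $S$, $e$ and $T$ violate Definition 6, and let $M$ be the maximum of $e$. The function $e$ takes a value strictly between $0$ and $M$, so $M\ge2$ and $l\ge1$. Put $r=\lfloor(n-k)/l\rfloor$.

Let $S_n$ consist of the words $uy^1\cdots y^rz$ of length $n$ such that $uy^j\in S$ for all $j$. Let $R_n$ consist of those for which also $u\in T$. Then $\emptyset\ne R_n\subsetneq S_n$, and
$$\frac{\#(S_n\setminus R_n)}{\#S_n}=\frac{\sum_{u\notin T}e(u)^r}{\sum_u e(u)^r}\le q^k\Big(1-\frac1M\Big)^r.$$
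q.e.d.

In Facts 3–6 we assume that $\mathcal C$ satisfies the maximum principle. We use twice the following case of equality in the Cauchy–Schwarz inequality.

> (CS) In a finite family of real vectors $v_a$, not all zero, the inner product $\langle v_a,v_b\rangle$ is maximal exactly when $v_a=v_b$ and this vector has maximal norm.

**Fact 3** *$\mathcal C$ has a Mal'tsev polymorphism.*

**Proof** Let $\rho\in\mathcal C$ be nonempty, and split its positions into two nonempty groups. We claim that, for words $u,u'$ on the first group and $a,b$ on the second,
$$ua,\ ub,\ u'b\in\rho\ \Longrightarrow\ u'a\in\rho.\tag{1}$$
Let $\chi$ be the indicator function of $\rho$, and consider the counting function
$$K(a,b,u')=\chi(u'b)\sum_u\chi(ua)\chi(ub).$$
The sum is the inner product of the vectors $v_a=\chi(\,\cdot\,a)$ and $v_b=\chi(\,\cdot\,b)$. Whenever it is positive, some $u'$ has $\chi(u'b)=1$. Hence at a maximum point of $K$ the inner product is maximal and $u'b\in\rho$. By (CS) we have $v_a=v_b$ there, and so $u'a\in\rho$.

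Thus the language $\{abu':u'a\in\rho\}$, which is in $\mathcal C$, contains all the maximum points of $K$. It therefore contains the support of $K$. This is (1).

The last step is classical. Let $X$ and $Y$ be the words of length $q^2$ that list the first and the second components of all pairs of letters. Let $\rho$ be the least member of $\mathcal C$ containing $XX$, $YX$ and $YY$. By (1), $XY\in\rho$. By Fact 1, some polymorphism $\mu$ satisfies $\mu(X,Y,Y)=X$ and $\mu(X,X,Y)=Y$. q.e.d.

Fix such a polymorphism $\mu$. A *witness for $(a,b)\in A^2$ at position $i$* is a pair of words $(y,z)$ that agree before position $i$ and have $y_i=a$, $z_i=b$. For $S\in\mathcal C_n$, let $\theta_i(S)$ be the set of pairs that have a witness at position $i$ with both words in $S$. Then $\theta_i(S)\in\mathcal C_2$.

**Fact 4** *Let $S\in\mathcal C_n$ be nonempty and let $i\le n$. For $u\in A^{i-1}$ and $a\in A$, let $e(u,a)$ be the number of words of $S$ that begin with $ua$. Let $\theta\subsetneq\theta_i(S)$ be empty or a member of $\mathcal C_2$. Then there is a pair $(a,b)\notin\theta$ such that*
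$$e(u,a)=e(u,b)\ \text{ for every }u,\qquad\text{and}\qquad\sum_ue(u,a)\ge\frac{\#S}q.$$

**Proof** Put $w(a)=\sum_ue(u,a)$ and $v_a=w(a)^r\,e(\,\cdot\,,a)$. Choose $r$ so large that $v_a$ can have maximal norm only if $w(a)$ is maximal. The function
$$K(a,b)=\langle v_a,v_b\rangle=w(a)^rw(b)^r\sum_ue(u,a)e(u,b)$$
is a counting function with support $\theta_i(S)$. By the maximum principle, it has a maximum point $(a,b)$ outside $\theta$.

By (CS), $v_a=v_b$ has maximal norm. So $w(a)=w(b)=\max w\ge\#S/q$. Dividing by $w(a)^r$ gives $e(\,\cdot\,,a)=e(\,\cdot\,,b)$. q.e.d.

The exponent $r$ may be very large, but it occurs only in this proof. The learner never uses it.

**Definition 7** A *frame* $\Phi$ of length $n$ consists of a base word $s^0\in A^n$ and, for each $i\le n$, a symmetric and transitive relation $\theta_i\subseteq A^2$, with a witness at position $i$ for each of its pairs.

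To *run* $\Phi$ on $x\in A^n$, do the following for $i=1,\dots,n$. If $(s^{i-1}_i,x_i)\notin\theta_i$, reject $x$ at position $i$. Otherwise take the stored witness $(y,z)$ of this pair and put
$$s^i=\mu(s^{i-1},y,z).$$
The set of words that are not rejected is $L(\Phi)$.

By the Mal'tsev identities, $s^i$ agrees with $x$ on the first $i$ positions. It also depends only on those letters of $x$. A run takes $O(n^2)$ operations on letters, so the languages $L(\Phi)$ form a uniform class, in which numbers that code no frame name $\emptyset$. This is our class of hypotheses.

**Definition 8** A frame is *sound for* $S\in\mathcal C_n$ if all its words lie in $S$ and each $\theta_i$ is empty or in $\mathcal C_2$. In this case $\theta_i\subseteq\theta_i(S)$. A sound frame is *complete for* $S$ if $\theta_i=\theta_i(S)$ for all $i$.

**Fact 5** *Let $\Phi$ be sound for $S$. Then $L(\Phi)\subseteq S$. If $\Phi$ is complete, then $L(\Phi)=S$. If it is not, it rejects at least $\#S/q$ words of $S$.*

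**Proof** Since $\mu$ is a polymorphism, all the words $s^i$ lie in $S$. An accepted word equals $s^n$, so $L(\Phi)\subseteq S$. If $x\in S$, then $(s^{i-1},x)$ witnesses that $(s^{i-1}_i,x_i)\in\theta_i(S)$. So a complete frame accepts $x$.

Now suppose that $\Phi$ is not complete, and let $i$ be least with $\theta_i\ne\theta_i(S)$. No word of $S$ is rejected before position $i$. For a prefix $u$ of length $i-1$ of a word of $S$, let $\sigma(u)$ be the letter $s^{i-1}_i$ that it determines.

Take $(a,b)\notin\theta_i$ from Fact 4. Since $\theta_i$ is symmetric and transitive, it cannot contain both $(\sigma(u),a)$ and $(\sigma(u),b)$. This is also true if $a=b$. Hence either all words beginning with $ua$ are rejected, or all words beginning with $ub$ are. In both cases at least $e(u,a)$ words of $S$ with prefix $u$ are rejected. Summing over $u$ gives at least $\#S/q$. q.e.d.

**Fact 6** *There is a p-time update procedure with the following property. Given a frame sound for $S$ and a word $x\in S$ that it rejects, the procedure returns a frame sound for $S$ in which one $\theta_i$ is strictly larger and the others are unchanged. The procedure does not depend on $S$, and it can be applied at most $(2q-1)n$ times in succession.*

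**Proof** Let $x$ be rejected at position $i$. Put $s=s^{i-1}$, $a=s_i$, $b=x_i$ and $X=\theta_i\cup\{a,b\}^2$. Every pair in $X$ has a known witness in $S$: a stored one, or one of $(s,s)$, $(s,x)$, $(x,s)$, $(x,x)$. Replace $\theta_i$ by $\overline X$.

By Fact 1, each pair in $\overline X$ is obtained by applying a polymorphism $f$ to the pairs in $X$. Applying $f$ to their witnesses gives a witness for the new pair, with both words in $S$. There are finitely many sets $X\subseteq A^2$, so the required polymorphisms can be stored in a finite table that depends only on $\mathcal C$.

If $(c,d)\in X$, then $(d,c),(c,c)\in X$. By Fact 1, $\overline X$ has the same property. It is then transitive as well, because
$$\mu\big((c,d),(d,d),(d,d')\big)=(c,d').$$
So the new frame is sound.

Finally, a symmetric and transitive relation is an equivalence relation on some $B\subseteq A$. Consider $2\,\#B$ minus the number of its classes. This quantity lies between $0$ and $2q-1$, and it increases strictly when the relation does. q.e.d.

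We can now assemble the proof.

**Proof of Theorem 1** Suppose that the maximum principle fails. By Fact 2, $\mathcal C$ is not a Lagrange class. Put $\eta=\#(S_n\setminus R_n)/\#S_n$. With probability at least $1-t\eta$, the first $t$ examples from $S_n$ all lie in $R_n$. Conditioned on this, they are distributed as examples from $R_n$. If a learner identifies both languages within $t$ examples with error $1/3$, then $\frac23(1-t\eta)\le\frac13$. Hence $t\ge1/(2\eta)=2^{\Omega(n)}$, which is (ii).

Suppose now that the maximum principle holds. Let $\emptyset\ne R\subsetneq S$ be in $\mathcal C_n$. Start with a base word in $R$ and all $\theta_i$ empty, and update with rejected words of $R$ as long as possible. This gives a frame $\Phi$ with $L(\Phi)=R$. It is sound for $S$, and it is not complete for $S$ because $L(\Phi)\ne S$. By Fact 5, $\#(S\setminus R)\ge\#S/q$. So $\mathcal C$ is a Lagrange class.

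The learner takes its first example as base word and makes all $\theta_i$ empty. It runs its current frame on each later example, and updates the frame if the example is rejected. Its guess is the current frame. This frame is always sound for the unknown language $S$. Once complete, it names $S$ and never changes again.

Let $N_t$ be the number of updates caused by the $t$ examples after the first. Put $W_t=2^{-N_t}$ if the frame is then incomplete, and $W_t=0$ otherwise. By Fact 5,
$$\mathbb E[W_{t+1}\mid\text{the past}]\le\Big(1-\frac1{2q}\Big)W_t.$$
Since $N_t\le(2q-1)n$, the frame is incomplete after $t+1$ examples with probability at most $2^{(2q-1)n}\exp(-t/(2q))$. This is less than $\varepsilon$ when $t+1\ge3q^2n+2q\ln(1/\varepsilon)$, which proves (i). q.e.d.

**Corollary 1** *Let $\Gamma$ be a finite set of languages, and index $\langle\Gamma\rangle$ by the codes of formulas over $\Gamma$. The following are equivalent:*

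*(i) $\langle\Gamma\rangle$ is identifiable from few examples.*

*(ii) $\langle\Gamma\rangle$ is very efficiently measure identifiable, with frames as hypotheses.*

*(iii) $\langle\Gamma\rangle$ is a Lagrange class.*

**Proof** A formula with $n$ free variables has length at least $n$, so (iii) implies (ii) by Theorem 1. Clearly (ii) implies (i). The languages of Fact 2 have formulas of length $O(n\log n)$, so (i) implies (iii). q.e.d.

**Corollary 2** *A closed class over $\{0,1\}$ is a Lagrange class if and only if all its nonempty members are affine subspaces over the two-element field.*

**Proof** Affine classes are covered by Lagrange's theorem. Conversely, a Lagrange class has a Mal'tsev polymorphism by Fact 3. Every clone on $\{0,1\}$ with a Mal'tsev operation contains $x+y+z$ [Post 41]. q.e.d.

**Remark 1** (1) The linear dependence on $n$ cannot be improved in general. There are $2^{\Omega(n^2)}$ binary linear codes of length $n$, and only $2^{nt}$ sequences of $t$ examples.

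(2) The learner does not need exact uniformity. Suppose that each example lies in $S$ and, given the past, takes each value with probability at least $\kappa/\#S$. Then the same proof works with $O(1/\kappa)$ times as many examples.

(3) The learner never computes the least member of $\mathcal C$ containing the examples, a task related to the subpower membership problem [Bulatov, Mayr and Szendrei 19]. It closes only sets of pairs of letters.

(4) The languages $A^n$ and $\{x\in A^n:x_1=x_2\}$ agree on the first $q^{n-2}$ words in lexicographic order. So no class $\langle\Gamma\rangle$ is very efficiently identifiable on the informant that lists words in this order. Every finitely generated Lagrange class therefore separates the two paradigms.

## 5 Recognizing Lagrange classes

We now ask whether one can tell, from $\Gamma$, which case of Theorem 1 holds. The answer depends on a problem about counting homomorphisms.

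### 5.1 Basic concepts

Fix a finite set of colours. A *graph* is a finite directed multigraph with coloured edges, loops allowed. The tail and the head of an edge $f$ are $\mathrm{tl}(f)$ and $\mathrm{hd}(f)$, and its colour is $c(f)$.

**Definition 9** A *model* $H$ is a finite nonempty set of states, with a positive rational weight $\lambda(x)$ for each state and, for each colour $c$, a positive rational matrix $M_c$ indexed by the states. For a graph $G$ put
$$Z(G,H)=\sum_\phi\ \prod_v\lambda(\phi(v))\prod_fM_{c(f)}\big(\phi(\mathrm{tl}(f)),\phi(\mathrm{hd}(f))\big).$$
Here $v$ and $f$ range over the vertices and edges of $G$, and $\phi$ over the maps from vertices to states.

Given matrices $M_c$ and a word $w$ of colours, $M_w$ denotes the corresponding product.

### 5.2 Main results for the recognition problem

**Theorem 2** *No algorithm decides, given a finite alphabet and a finite set $\Gamma$ of languages of length at most $2$ over it, whether $\langle\Gamma\rangle$ is a Lagrange class.*

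We need an auxiliary result. Undecidability is known for inequalities in which the source graphs are fixed and the target varies [Hatami and Norine 11]. Here the two targets are fixed.

**Proposition 1** *It is undecidable, given models $H_0$ and $H_1$, whether $Z(G,H_0)\le Z(G,H_1)$ for every graph $G$.*

**Proof** We reduce from the modified Post correspondence problem [Hopcroft and Ullman 79]. An instance is a list of pairs $(g_0,h_0),\dots,(g_r,h_r)$ of words over $\{1,2\}$. A solution is a word $w$ over $\{0,\dots,r\}$ with $g_0g_w=h_0h_w$, where $g_w$ and $h_w$ are the corresponding concatenations. The existence of a solution is undecidable.

*Step 1: traces.* Let $[g]$ be the value of $g$ in base $3$. This map is injective on words over $\{1,2\}$. Put
$$Y_c=\begin{pmatrix}3^{|g_c|}&0&0\\0&3^{|h_c|}&0\\ [g_c]&[h_c]&1\end{pmatrix},\qquad\alpha=([g_0],[h_0],1),\qquad\beta=(1,-1,0)^{\mathsf T}.$$
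Then $\alpha Y_w\beta=[g_0g_w]-[h_0h_w]$. Add one more colour $*$, with $Y_*=\beta\alpha$.

A product without $Y_*$ has positive trace. Any other product is a cyclic shift of some $Y_*Y_{w_1}\cdots Y_*Y_{w_k}$, and has trace $\prod_j\alpha Y_{w_j}\beta$. Let $X_c=Y_c\otimes Y_c$, so that $\operatorname{tr}X_w=(\operatorname{tr}Y_w)^2$. The instance has no solution if and only if $\operatorname{tr}X_w\ge1$ for all nonempty $w$.

*Step 2: positive entries.* We use the bordering device of [Turakainen 69]. For a $9\times9$ matrix $X$ let
$$\widehat X=\begin{pmatrix}0&0&0\\-X\mathbf 1&X&0\\ \mathbf 1^{\mathsf T}X\mathbf 1&-\mathbf 1^{\mathsf T}X&0\end{pmatrix},$$
where $\mathbf 1$ is the all-one column. Bordering preserves the traces of nonempty products. Also $\widehat XJ=J\widehat X=0$, where $J$ is the all-one $11\times11$ matrix.

Let $E=\operatorname{diag}(1,0,\dots,0)$. Put $P_c=\widehat E+kJ$ and $Q_c=\widehat{X_c}+kJ$, with the integer $k$ so large that all entries are positive. Then $\operatorname{tr}Q_w-\operatorname{tr}P_w=\operatorname{tr}X_w-1$ for nonempty $w$. So the instance has no solution if and only if
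$$\operatorname{tr}P_w\le\operatorname{tr}Q_w\quad\text{for all nonempty }w.\tag{2}$$

*Step 3: from cycles to all graphs.* Let $L$ be the largest entry of the matrices $P_c$ and $Q_c$, and put $\Lambda=4L^8$. Let $H_0$ and $H'$ be the models with unit state weights and matrices $P_c$ and $Q_c$ respectively.

The states of $H_1$ are the triples $(x,\sigma,\tau)$, where $x$ is a state of $H'$ and $\sigma,\tau\in\{1,-1\}$. Put
$$\lambda(x,\sigma,\tau)=\tfrac14\Lambda^{-\sigma-\tau},\qquad M_c\big((x,\sigma,\tau),(x',\sigma',\tau')\big)=Q_c(x,x')\,\Lambda^{\tau+\sigma'}.$$
Summing over the signs gives $Z(G,H_1)=Z(G,H')\prod_v\nu(v)$. Here, for a vertex $v$ of in-degree $a$ and out-degree $b$,
$$\nu(v)=\tfrac14\big(\Lambda^{a-1}+\Lambda^{1-a}\big)\big(\Lambda^{b-1}+\Lambda^{1-b}\big).$$
If $a=b=1$, then $\nu(v)=1$. Call the other vertices *special*. For a special vertex, $D=|a-1|+|b-1|$ satisfies $D\ge1$ and $b\le2D$. Hence
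$$\nu(v)\ge\Lambda^D/4\ge L^{4b}.\tag{3}$$

On a directed cycle with colour word $w$, the two partition functions are $\operatorname{tr}P_w$ and $\operatorname{tr}Q_w$. So the inequality for all $G$ implies (2).

Conversely, assume (2). The entries of the first and last factors of $P_w$ lie between $1$ and $L$. Hence any two entries of $P_w$ differ by a factor at most $L^2$, and the same holds for $Q_w$. For nonempty $w$ this gives
$$P_w(x,y)\le\frac{L^2}{11}\operatorname{tr}P_w\le\frac{L^2}{11}\operatorname{tr}Q_w\le L^4Q_w(x,y).\tag{4}$$

Since $Z$ is multiplicative over connected components, it remains to treat a connected $G$ that has a special vertex. Its edges split into directed paths, possibly closed, whose ends are special and whose inner vertices are not. The number $B$ of these paths is the sum of the out-degrees of the special vertices.

Fix the states of the special vertices, sum over the inner vertices, and apply (4) to each path. Together with (3) this gives
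$$Z(G,H_0)\le L^{4B}Z(G,H')\le Z(G,H_1).$$
q.e.d.

**Proof of Theorem 2** Let models $H_0$ and $H_1$ be given. Multiplying all weights and matrix entries of both by one integer does not affect the inequalities in Proposition 1. So we may assume that they are all integers greater than $1$.

Turn $H_h$ into a graph $N_h$ as follows. Replace each state $x$ by $\lambda(x)$ vertices. From each copy of $x$ to each copy of $y$, equal or not, draw $M_c(x,y)$ edges of colour $c$. Then $Z(G,H_h)$ is the number of homomorphisms from $G$ to $N_h$, where a homomorphism maps both vertices and edges.

Take the disjoint union of two copies of $N_0$ and two copies of $N_1$. The alphabet $A$ consists of its edges, its vertices and its four components. The *sort* of a letter is "component", "vertex" or "edge of colour $c$". Let $\pi$ send each vertex to its component, and let $B_0$ be the set of the two copies of $N_0$. Let $\Gamma$ consist of $B_0$, the graph of the map $\pi$, and the graphs of the maps $\mathrm{tl}$ and $\mathrm{hd}$ on the edges of each colour.

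We show that $\langle\Gamma\rangle$ is a Lagrange class if and only if $Z(G,H_0)\le Z(G,H_1)$ for all $G$.

Suppose that $Z(G,H_0)>Z(G,H_1)$ for some $G$. For a component $b$, let $e(b)$ be the number of homomorphisms from $G$ into $b$, and let $e$ vanish on the other letters. This is a counting function of $\langle\Gamma\rangle$. Its set of maximum points is $B_0$, but its support contains all four components. So the maximum principle fails.

For the converse we first describe the members of $\langle\Gamma\rangle$. A *pattern* consists of:

- a graph;
- finitely many *blocks*, some of them *marked*;
- a map $\pi$ from vertices to blocks that takes the same value at the two ends of each edge;
- finitely many *free points*.

A *realization* sends the elements of a pattern to letters. Blocks go to components, marked blocks into $B_0$, vertices to vertices, and edges to edges of the same colour. It must commute with $\mathrm{tl}$, $\mathrm{hd}$ and $\pi$. Free points may go anywhere.

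A satisfiable formula over $\Gamma$ determines a pattern. First identify the variables that it equates. Each variable that occurs in a relation of $\Gamma$ then has a unique sort, and the others become free points. Adjoin formal ends for the edges and formal blocks for the vertices. Make the identifications forced by the formula and by the definition of a pattern, and mark the blocks required to lie in $B_0$. The realizations of this pattern correspond to the satisfying assignments of all the variables.

Consider the subpattern generated by the free variables of the formula under $\mathrm{tl}$, $\mathrm{hd}$ and $\pi$, with the inherited marks. Every realization of it extends to the whole pattern. Send new blocks into $B_0$, new vertices into the required component, and new free points anywhere. New edges can then be placed, because every ordered pair of vertices in a component is joined in every colour.

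Hence each nonempty $S\in\langle\Gamma\rangle$ has the form
$$S=\{\phi(p_1)\cdots\phi(p_n):\phi\text{ is a realization of }F\},$$
where the elements $p_1,\dots,p_n$ generate the pattern $F$. In particular, words of $S$ correspond bijectively to realizations. It also follows that $S$ is defined by a conjunction of *basic conditions*:
$$x_j\text{ has a given sort},\qquad\tau(x_j)=\tau'(x_k),\qquad\tau(x_j)\in B_0.$$
Here $\tau$ and $\tau'$ are compositions, possibly empty, of $\mathrm{tl}$, $\mathrm{hd}$ and $\pi$. A condition with an undefined term is false.

Now assume that $Z(G,H_0)\le Z(G,H_1)$ for all $G$, and let $\emptyset\ne R\subsetneq S$ be in $\langle\Gamma\rangle$. Some basic condition holds on $R$ and fails somewhere on $S$. It suffices to show that it fails with probability at least $1/q$ for a uniformly random realization of the pattern $F$ of $S$.

Suppose that the condition mentions a position $j$ for which $p_j$ is a free point. Whatever the images of the other elements are, some image of $p_j$ falsifies it. This gives probability at least $1/q$.

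Otherwise the sorts of the letters mentioned are constant on $S$. Then either the condition fails everywhere, or it makes one of the following four assertions.

(a) *An unmarked block goes into $B_0$.* Let $G$ be the graph lying over this block. The block goes to a given copy of $N_h$ with probability proportional to $Z(G,H_h)$. So it goes outside $B_0$ with probability at least $1/2$.

(b) *Two distinct blocks have the same image.* The images of the blocks are independent. Since each $N_h$ occurs twice, no value has probability greater than $1/2$.

(c) *Two distinct vertices have the same image.* Condition on the images of all blocks and of all vertices except one of the two. Within a component, the remaining vertex is equally likely to go to any copy of a given state, and there are at least two copies.

(d) *Two distinct edges have the same image.* Given everything else, the image of one of them is uniform among at least two parallel edges.

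In each case the condition fails with probability at least $1/2$. So $\langle\Gamma\rangle$ is a Lagrange class, and the theorem follows from Proposition 1. q.e.d.

## 6 Identification of arbitrary uniform classes

Finally we ask what remains of Corollary 1 without closure. For nonempty languages $R$ and $S$ put
$$d(R,S)=1-\frac{\#(R\cap S)}{\max(\#R,\#S)}.$$
This is the total variation distance between their uniform distributions. For an indexed class, consider the condition

$(\star)$ there is a polynomial $p$ such that $d(L_i,L_j)\ge1/p(|i|+|j|)$ whenever $L_i$ and $L_j$ are nonempty and different.

### 6.1 Main results for uniform classes

**Theorem 3** *A uniform class is identifiable from few examples if and only if it satisfies $(\star)$. Moreover, for p-time learners that may toss coins, the following are equivalent:*

*(i) $\mathcal{NP}=\mathcal{RP}$.*

*(ii) Every uniform class satisfying $(\star)$ is very efficiently measure identifiable, with itself as class of hypotheses.*

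*(iii) Every uniform class satisfying $(\star)$ is very efficiently measure identifiable, with some uniform class of hypotheses.*

**Proof** If a learner identifies two different languages $L_i$ and $L_j$ within $t$ examples with error $1/3$, then $t\,d(L_i,L_j)\ge1/3$. So $(\star)$ is necessary.

For sufficiency we use a minimum description length rule, as in [Barron and Cover 91]. Let $N_t(j)$ be any numbers with
$$\#L_j\le N_t(j)\le(1+1/t)\,\#L_j.$$
After $t$ examples, consider the indexes $j<2^t$ such that $L_j$ contains all of them. Choose the least such $j$ that minimizes $(j+1)^2N_t(j)^t$, and guess $m(j)$. If there is no candidate, guess $0$.

Let the unknown language be $L_i$, with $i=m(i)$, and let $t\ge|i|$. If $j$ is chosen, then $L_j$ contains the examples and
$$(j+1)^2(\#L_j)^t\le3(i+1)^2(\#L_i)^t.\tag{5}$$

Fix $j$, and consider the first $t\ge|i|$ for which (5) holds, if there is one. The first $t$ examples lie in $L_j$ with probability at most $(\#L_j/\#L_i)^t\le3(i+1)^2/(j+1)^2$. Put $J=6(i+1)^2/\varepsilon$. Summing over $j$, the probability that some $j\ge J$ is chosen at any time $t\ge|i|$ is at most $\varepsilon/2$.

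Now let $j<J$, with $L_j$ nonempty and different from $L_i$. Taking $p$ nondecreasing, put $\gamma=1/p(|i|+|J|)$. If $\#L_j\ge(1+\gamma/2)\#L_i$, then (5) fails as soon as $(1+\gamma/2)^t>3(i+1)^2$. Otherwise
$$\#(L_i\cap L_j)\le(1-\gamma)(1+\gamma/2)\,\#L_i\le(1-\gamma/2)\,\#L_i,$$
and $L_j$ contains the first $t$ examples with probability at most $\exp(-\gamma t/2)$.

Hence, with probability at least $1-\varepsilon$, all guesses after $O(\gamma^{-1}\log(J/\varepsilon))$ examples equal $i$. This proves the first assertion.

(i) ⇒ (ii). Suitable numbers $N_t(j)$ can be computed in time polynomial in $|j|$ and $t$ with a $\Sigma_2^p$ oracle [Stockmeyer 85]. So the guess above is p-time computable with an oracle in the polynomial hierarchy. If $\mathcal{NP}=\mathcal{RP}$, this hierarchy is contained in $\mathcal{BPP}$ [Zachos 88]. Compute the $t$-th guess with failure probability at most $\varepsilon2^{-t-1}$, and apply the bound above with $\varepsilon/2$.

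(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). We let the absence of certain examples testify that a formula is unsatisfiable. An idea of this kind is used for Markov random fields in [Bogdanov, Mossel and Vadhan 08].

Let $\varphi$ be a CNF formula with $v$ variables, identified with a prefix-free binary code of length $s\ge v$. Define
$$K_\varphi=\{\varphi\,00\,0^vz:z\in\{0,1\}^s\},\qquad x_\varphi=\varphi\,11\,0^{v+s},$$
$$K'_\varphi=K_\varphi\cup\{x_\varphi\}\cup\{\varphi\,01\,wz:w\text{ satisfies }\varphi,\ z\in\{0,1\}^s\}.$$
Let an index coding $\varphi$ name $K'_\varphi$. Let an index coding a pair $(\varphi,w)$, where $w$ satisfies $\varphi$, name $K_\varphi$. These indexes have length $O(s)$. All other indexes name $\emptyset$.

This class is uniform. Languages belonging to different formulas are disjoint. If $K_\varphi$ belongs to the class, then $\varphi$ is satisfiable, and $d(K_\varphi,K'_\varphi)\ge1/2$. So $(\star)$ holds.

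Take the learner given by (iii), with $\varepsilon=1/10$. Let $t$, polynomial in $s$, bound its number of examples on the languages belonging to $\varphi$. Give it $t$ uniformly random elements of $K_\varphi$, and test whether its guess contains $x_\varphi$.

If $\varphi$ is satisfiable, the guess names $K_\varphi$ with probability at least $9/10$, and then it omits $x_\varphi$. If $\varphi$ is unsatisfiable, then $d(K_\varphi,K'_\varphi)<2^{-s}$. So the guess names $K'_\varphi$ with probability at least $9/10-t2^{-s}$, and then it contains $x_\varphi$.

Thus $SAT\in\mathcal{BPP}$, which implies $\mathcal{NP}=\mathcal{RP}$ [Ko 82]. q.e.d.

**Remark 2** Unless $\mathcal{NP}=\mathcal{RP}$, therefore, some uniform classes are identifiable from few examples and yet have no very efficient learner, whatever uniform class of hypotheses is allowed. By Corollary 1, this never happens for a class $\langle\Gamma\rangle$ with $\Gamma$ finite, indexed by formulas.

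## References

[Barron and Cover 91] Barron, A.R., Cover, T.M.: "Minimum Complexity Density Estimation"; IEEE Transactions on Information Theory, 37 (1991).

[Blanca et al. 20] Blanca, A., Chen, Z., Štefankovič, D., Vigoda, E.: "Structure Learning of H-Colorings"; ACM Transactions on Algorithms, 16 (2020).

[Bodnarchuk et al. 69] Bodnarchuk, V.G., Kaluzhnin, L.A., Kotov, V.N., Romov, B.A.: "Galois Theory for Post Algebras I, II"; Cybernetics, 5 (1969).

[Bogdanov, Mossel and Vadhan 08] Bogdanov, A., Mossel, E., Vadhan, S.: "The Complexity of Distinguishing Markov Random Fields"; Proceedings of APPROX-RANDOM (2008).

[Bulatov, Chen and Dalmau 07] Bulatov, A., Chen, H., Dalmau, V.: "Learning Intersection-Closed Classes with Signatures"; Theoretical Computer Science, 382 (2007).

[Bulatov and Dalmau 06] Bulatov, A., Dalmau, V.: "A Simple Algorithm for Mal'tsev Constraints"; SIAM Journal on Computing, 36 (2006).

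[Bulatov and Dalmau 07] Bulatov, A., Dalmau, V.: "Towards a Dichotomy Theorem for the Counting Constraint Satisfaction Problem"; Information and Computation, 205 (2007).

[Bulatov and Hedayaty 12] Bulatov, A., Hedayaty, A.: "Counting Problems and Clones of Functions"; Journal of Multiple-Valued Logic and Soft Computing, 18 (2012).

[Bulatov, Mayr and Szendrei 19] Bulatov, A., Mayr, P., Szendrei, Á.: "The Subpower Membership Problem for Finite Algebras with Cube Terms"; Logical Methods in Computer Science, 15 (2019); arXiv:1803.08019.

[Chen and Valeriote 19] Chen, H., Valeriote, M.: "Learnability of Solutions to Conjunctive Queries"; Journal of Machine Learning Research, 20 (2019).

[De, Diakonikolas and Servedio 15] De, A., Diakonikolas, I., Servedio, R.A.: "Learning from Satisfying Assignments"; Proceedings of SODA (2015); see also arXiv:1211.1722.

[Dyer and Greenhill 00] Dyer, M., Greenhill, C.: "The Complexity of Counting Graph Homomorphisms"; Random Structures and Algorithms, 17 (2000).

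[Dyer and Richerby 13] Dyer, M., Richerby, D.: "An Effective Dichotomy for the Counting Constraint Satisfaction Problem"; SIAM Journal on Computing, 42 (2013).

[Fontani 01] Fontani, S.: "Efficient Measure Learning"; Journal of Universal Computer Science, 7, 9 (2001), 794-815.

[Geiger 68] Geiger, D.: "Closed Systems of Functions and Predicates"; Pacific Journal of Mathematics, 27 (1968).

[Hatami and Norine 11] Hatami, H., Norine, S.: "Undecidability of Linear Inequalities in Graph Homomorphism Densities"; Journal of the American Mathematical Society, 24 (2011).

[Hopcroft and Ullman 79] Hopcroft, J.E., Ullman, J.D.: "Introduction to Automata Theory, Languages, and Computation"; Addison-Wesley (1979).

[Idziak et al. 10] Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: "Tractability and Learnability Arising from Algebras with Few Subpowers"; SIAM Journal on Computing, 39 (2010).

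[Ko 82] Ko, K.: "Some Observations on the Probabilistic Algorithms and NP-hard Problems"; Information Processing Letters, 14 (1982).

[Post 41] Post, E.L.: "The Two-Valued Iterative Systems of Mathematical Logic"; Princeton University Press (1941).

[Stockmeyer 85] Stockmeyer, L.: "On Approximation Algorithms for #P"; SIAM Journal on Computing, 14 (1985).

[Turakainen 69] Turakainen, P.: "Generalized Automata and Stochastic Languages"; Proceedings of the American Mathematical Society, 21 (1969).

[Zachos 88] Zachos, S.: "Probabilistic Quantifiers and Games"; Journal of Computer and System Sciences, 36 (1988).
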